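# The Exact Suboptimality of Thompson-CHM for Convex Hull Membership in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convex hull membership (CHM) problem, a learner samples $K$ distributions on $\mathbb R^d$ to decide whether a given point is a convex combination of their means. Qiao and Tewari gave an asymptotically optimal algorithm, Thompson-CHM, for $d=1$, and conjectured that its extension is optimal in every dimension. We disprove this conjecture and compute the loss exactly. For Gaussian arms, every $d\ge2$ and every $K>d$, the worst-case ratio between the asymptotic sample complexity of Thompson-CHM and the optimal one is
$$\kappa_K=\frac{(1+\sqrt{K-1})^2}{4\sqrt{K-1}}\sim\frac{\sqrt K}{4}.$$
The lower bound holds for every stopping rule and on an open set of instances. We also determine how far a change of sampling weights can repair the design. Over regular rules that choose an arm from one feasibility-conditioned posterior draw, the infimum of the worst-case ratio is exactly $d$.

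## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ unknown distributions and observes a sample from it. In fixed-confidence pure exploration, the aim is to answer a question about these distributions with error probability at most $\delta$. As $\delta\to0$, this takes at least $(T^*-o(1))\ln(1/\delta)$ samples, where the characteristic time $T^*$ is determined by a zero-sum game [3, 6].

The convex hull membership (CHM) problem asks whether a target point is a convex combination of the arm means. It arises when one checks whether several data sources can be mixed into a representative data set [10], or whether a parameter is Pareto stationary for several tasks [11]. Both applications are naturally multivariate.

For scalar arms, Qiao and Tewari [11] match the lower bound with Thompson-CHM. This algorithm draws a vector of means from the posterior, conditioned on the target being in their hull. It then pulls an arm according to the allocation that would be optimal for that draw. They state the same algorithm in dimension $d$, conjecture that it remains optimal, and leave its weights and its analysis open [11, Section 8 and Appendix A.2.2].

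We settle the question for Gaussian arms. The difficulty is that, when the target is outside the true hull, the conditioned draw is only barely feasible. *The optimal allocation for such a draw approaches the barycentric coordinates of the target on a face of the hull.* On the line, that face is a single arm. In the plane, many faces can share an arm, and the algorithm pays for that arm once per face.

Our contributions are the following.

- We construct instances on which Thompson-CHM loses a factor arbitrarily close to $\kappa_K$, whatever its stopping rule (Theorem 1). The conjecture already fails for three arms in the plane.
- We prove that the loss never exceeds $\kappa_K$, and that there is no loss when the target is inside the hull (Theorem 2).
- We allow the weights to be any regular function of the draw, and show that the best possible worst-case loss is $d$ (Theorems 3 and 4). Within this class, asymptotic optimality is special to dimension one.

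## 2 Related Work

**Convex Hull Membership:** Niss, Sun and Tewari [10] introduced the stochastic problem, and Gangrade et al. [5] study the related feasibility test for linear programs. The closest work is [11]. General methods that track estimated optimal weights attain $T^*$ in broad classes of problems [4, 6, 7]. Our question is whether the Thompson-CHM design can do so.

**Conditional Thompson Sampling:** Conditioning the posterior on one fixed hypothesis is the Murphy Sampling idea of Kaufmann, Koolen and Garivier [8]. Russo [13] showed that top-two sampling with a fair coin loses at most a factor 2 in best-arm identification, and Theorem 4 is an analogue of that bound. Qin and You [12] remove the factor 2 by letting the coin depend on the pull counts. The negative results for Thompson Sampling in [9, 14] concern regret in structured bandits.

**Proof Techniques:** We use posterior concentration as in [8, 13] and change of measure as in [3, 6]. Passing to a differential inclusion is standard in stochastic approximation [2], and fluid limits were applied to top-two algorithms in [1].

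## 3 Problem Setup and Formulation

There are $K>d$ arms, and arm $a$ returns independent $\mathcal N(\mu_a,I_d)$ samples. The target is the origin. Let
$$F=\{\theta\in(\mathbb R^d)^K:0\in\operatorname{Conv}(\theta)\},\qquad F^\circ=\{\theta:0\in\operatorname{int}\operatorname{Conv}(\theta)\}.$$
The set $F$ is the closure of the open set $F^\circ$, and $F\setminus F^\circ$ is Lebesgue-null. An instance $\mu$ is *feasible* if $\mu\in F^\circ$ and *infeasible* if $\mu\notin F$. Boundary cases are excluded. A stopping rule $\tau_\delta$, with its decision, is *$\delta$-correct* if on every instance it stops with a wrong answer with probability at most $\delta$.

Let $\Delta$ be the probability simplex on the arms, and write $w(B)=\sum_{a\in B}w_a$. A *dependency* of $\lambda\in F$ is a vector $p\in\Delta$ with $\sum_ap_a\lambda_a=0$. The pull counts and empirical means after $t$ rounds are $N(t)$ and $\hat\mu(t)$.

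Let $\operatorname{Alt}(\mu)$ be the set of instances with the opposite answer. For $n\in\mathbb R_+^K$, put
$$D(\lambda,n)=\tfrac12\sum_an_a|\mu_a-\lambda_a|^2,\qquad Z(\mu,n)=\inf_{\lambda\in\operatorname{Alt}(\mu)}D(\lambda,n).$$
The characteristic time is given by $1/T^*(\mu)=\max_{w\in\Delta}Z(\mu,w)$. The *oracle weights* $w^*(\mu)$ are any measurable choice of maximizer.

With $Mp=\sum_ap_a\mu_a$ and $\sigma_n(p)=\sum_{a:p_a>0}p_a^2/n_a$, we have (Appendix A.1)
$$Z(\mu,n)=\begin{cases}\displaystyle\tfrac12\min_{|u|=1}\sum_an_a\langle\mu_a,u\rangle_+^2&\mu\text{ feasible},\\[2mm]\displaystyle\min_{p\in\Delta}\frac{|Mp|^2}{2\sigma_n(p)}&\mu\text{ infeasible}.\end{cases}\tag{1}$$
As a function of $n$, this is continuous, concave, nondecreasing and homogeneous of degree one.

Restricting $p$ to the vertices of $\Delta$ gives the infeasible-case expression $\sum_a2/|\mu_a|^2$ of [11, Section 6.2]. For $d\ge2$, that expression is in general only a lower bound on $T^*$. We always compare with the true $T^*$.

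**Definition 1** (single-draw rule). Pull each arm once. Let $\Pi_t=\bigotimes_a\mathcal N(\hat\mu_a(t),I_d/N_a(t))$ be the posterior under the flat prior. A *single-draw rule* specifies a measurable map $f:F^\circ\to\Delta$ for each $K$. In each later round, it draws $\theta\sim\Pi_t(\cdot\mid F)$ and pulls $A_{t+1}\sim f(\theta)$. *Thompson-CHM* is the rule $f=w^*$.

This is Algorithm 2 of [11], with its oracle evaluated at the draw, as in their one-dimensional algorithm.

**Definition 2** (loss). The upper and lower losses of a sampling rule on $\mu$ are
$$\overline\rho=\limsup_{t\to\infty}\frac{t}{T^*(\mu)Z(\mu,N(t))},\qquad\underline\rho=\liminf_{t\to\infty}\frac{t}{T^*(\mu)Z(\mu,N(t))}.$$

Both are at least 1, and both equal 1 if $N(t)/t\to w^*(\mu)$.

## 4 A Lower Bound for Thompson-CHM

We first record that no stopping rule can make up for the loss of the sampling rule.

**Lemma 1.** *For any single-draw rule and any $\delta$-correct stopping rules,*
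$$\limsup_{\delta\to0}\frac{\tau_\delta}{\ln(1/\delta)}\ge\overline\rho\,T^*(\mu)\quad\text{a.s.},\qquad\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\ge\mathbb E[\underline\rho]\,T^*(\mu).$$

The next lemma identifies the oracle weights of a barely feasible draw.

**Lemma 2.** *If $\lambda\in F\setminus F^\circ$ has a unique dependency $p$, then $w^*(\theta)\to p$ as $\theta\to\lambda$ within $F^\circ$.*

For the construction, put $m=K-1$ and label the arms $0,\dots,m$. Let $\mathcal M_\eta$ be the open set of instances with
$$\Big|\mu_0-\Big(-\frac{e_1}{\sqrt m}+\eta e_2\Big)\Big|<\eta^2,\qquad|\mu_j-(e_1+\eta e_2)|<\eta^2\quad(1\le j\le m).$$

**Theorem 1.** *Let $K>d\ge2$ and $\varepsilon>0$. For all small $\eta>0$, every $\mu\in\mathcal M_\eta$ is infeasible, and Thompson-CHM has $\underline\rho\ge\kappa_K-\varepsilon$ almost surely on $\mu$. Hence, with any $\delta$-correct stopping rule,*
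$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\ge(\kappa_K-\varepsilon)\,T^*(\mu).$$

Each segment $[\mu_0,\mu_j]$ narrowly misses the origin. A sample of arm 0 is evidence about all $m$ segments, so it suffices to give that arm half the budget. Thompson-CHM instead gives it its barycentric weight, about $\sqrt m/(1+\sqrt m)$, and leaves too little for the other arms.

## 5 A Matching Upper Bound

### 5.1 Stopping rule

We use the usual likelihood ratio rule. It stops when
$$Z(\hat\mu(t),N(t))\ge\Big(\sqrt{\ln(2t^{K+1}/\delta)}+\sqrt{Kd/2}\Big)^2,$$
and returns the answer for $\hat\mu(t)$. Here $Z=0$ on $F\setminus F^\circ$.

**Lemma 3.** *This rule is $\delta$-correct, and $\limsup_{\delta\to0}\tau_\delta/\ln(1/\delta)\le\overline\rho\,T^*(\mu)$ almost surely.*

By Lemmas 1 and 3, $\overline\rho$ is exactly the factor lost in the almost-sure criterion analyzed in [8, 11].

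### 5.2 Sampling rule

**Theorem 2.** *Let $K>d\ge2$. Almost surely, Thompson-CHM has $\overline\rho=1$ if $\mu$ is feasible, and $\overline\rho\le\kappa_K$ if $\mu$ is infeasible.*

No general-position assumption is needed. In the infeasible case, we do not prove that the sampling proportions converge. We instead bound the growth rate of $Z$ at almost every instant of a fluid limit. There the sampling rate is an average of barycentric vectors, and the following inequality applies.

**Proposition 1.** *Let $P$ be a random element of $\Delta$ with finitely many values, let $\psi=\mathbb EP$, and let $w\in\Delta$ have positive entries. If $\rho\,\sigma_w(P)\le\sigma_\psi(P)$ almost surely, then $\rho\le\kappa_K$.*

## 6 Extensions to Other Sampling Weights

### 6.1 A lower bound for all regular rules

We now let $f$ depend on $K$ and on all points of the draw, and let it pull any arm. We restrict only its behavior at the boundary of $F$.

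Call $\lambda\in F$ *simple* if a hyperplane through the origin contains exactly $d$ of its $K$ points, these form a simplex with the origin in its relative interior, and all other points lie strictly on one side. The $d$ arms are its *facet arms*. A simple configuration has a unique dependency, and it is *balanced* if each facet arm has weight at least $1/(2d)$. Let $f[\lambda]$ be the set of limit points of $f(\theta)$ as $\theta\to\lambda$.

**Definition 3** (regularity). A single-draw rule is *regular* if the following conditions hold, with constants independent of $K$.

- **(R1)** There is $c\in(0,1]$ such that $\phi_a\ge c$ for every balanced simple $\lambda$, every facet arm $a$, and every $\phi\in f[\lambda]$.
- **(R2)** For every finite $V\subset\mathbb R^d$ and $\varepsilon>0$, there is $r>0$ with the following property. Let $\lambda^0\in V^K$ be simple, let $\lambda^1$ be a relabeling of it, and let $\lambda$ be simple with $\max_a|\lambda_a-\lambda^1_a|\le r$. Then, for all $v\in V$, $\phi\in f[\lambda]$ and $\phi^0\in f[\lambda^0]$,
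$$\big|\phi(\{a:\lambda^1_a=v\})-\phi^0(\{a:\lambda^0_a=v\})\big|\le\varepsilon.$$

In words, the rule does not neglect a vertex of a balanced facet, and the location it samples is insensitive to labels and small perturbations. Thompson-CHM is regular (Appendix A.6).

**Theorem 3.** *Let $d\ge2$ and $\rho<d$. For every regular single-draw rule, there are a number of arms $K$ and an infeasible instance on which $\overline\rho\ge\rho$ almost surely.*

The proof builds $d$ instances whose conditioned draws look alike in most rounds. Each instance needs nearly all its samples in a different group of arms.

### 6.2 An algorithm with loss approaching $d$

The bound is matched by flattening the oracle weights. Fix $\varepsilon\in(0,1/2)$. For $w\in\Delta$, define
$$\hat w_a=\min\{1,Kw_a/\varepsilon\},\qquad y=w+\frac{d-1}{\max\{d-1,\|\hat w\|_1-1\}}(\hat w-w),$$
$$g_a(w)=(1-\varepsilon)\frac{y_a}{\|y\|_1}+\frac\varepsilon K.$$

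**Theorem 4.** *For $d\ge2$, the rule $f=g\circ w^*$ is regular. For every $K>d$ and every instance, it has $\overline\rho\le d/(1-\varepsilon)$ almost surely.*

## 7 Discussion and conclusion

In dimension $d\ge2$, Thompson-CHM is optimal on feasible instances and has worst-case loss exactly $\kappa_K$ on infeasible ones. Other regular weights can make the loss independent of $K$, but cannot bring it below $d$ for all $K$. The draw shows which face is in doubt, but not which vertex of that face is undersampled. Rules that consult the pull counts, such as those of [12], are not subject to Theorem 3.

Our upper bounds hold almost surely, and we have not proved them in expectation. We also do not know whether an irregular single-draw rule can beat the factor $d$.

## A Appendix and Proofs

Let $\psi(t)\in\Delta$ be the conditional law of $A_{t+1}$ given the past, and let $N_{\min}=\min_aN_a$. By the strong law for bounded martingale differences,
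$$N(t)=\sum_{s<t}\psi(s)+o(t)\quad\text{a.s.}\tag{2}$$

### A.1 Geometry and dynamics

**Proof of (1).** A configuration is infeasible exactly when its points lie in an open half-space $\{x:\langle x,u\rangle<0\}$. Projecting each $\mu_a$ onto the closure of that half-space gives the first case.

For the second case, let $n$ have positive entries and fix $p$. The unique minimizer of $D(\lambda,n)$ subject to $\sum_ap_a\lambda_a=0$ is
$$\lambda_a=\mu_a-\frac{p_a}{n_a}z,\qquad z=\frac{Mp}{\sigma_n(p)}\ne0.\tag{3}$$
Its cost is $|Mp|^2/(2\sigma_n(p))$. If some $n_a=0$, both sides of (1) vanish. ∎

For infeasible $\mu$ and positive $n$, call the minimizers of $D(\cdot,n)$ over $F$ *critical at $n$*. They form a nonempty compact set. We also call their dependencies critical.

**Lemma 4.** *A critical $\lambda$ has a unique dependency $p$. It minimizes (1), satisfies (3), and has at most $d$ nonzero entries. Moreover, $\langle\lambda_a,z\rangle\ge0$ for all $a$, with equality when $p_a>0$. If $p$ has $d$ nonzero entries, then $\lambda$ is simple.*

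*Proof.* By minimality, any dependency of $\lambda$ minimizes (1) and satisfies (3). Thus $p_a\propto n_a|\mu_a-\lambda_a|$, which gives uniqueness.

The ratio $|Mp|^2/\sigma_n(p)$ is homogeneous of degree zero, so $p$ minimizes it over nonzero nonnegative vectors. Its $a$-th partial derivative is $2\langle\lambda_a,z\rangle$. This gives the sign conditions.

Uniqueness forces the points in the support of $p$ to be affinely independent. They lie in $z^\perp$, so there are at most $d$ of them. If there are $d$, any further point in $z^\perp$ would give a second dependency. ∎

**Proof of Lemma 2.** Fix $\theta\in F^\circ$, and put $w=w^*(\theta)$ and $\omega=2Z(\theta,w)>0$. By the minimax theorem, there is a random unit vector $U$ with $\mathbb E\langle\theta_a,U\rangle_+^2\le\omega$ for all $a$.

Since $\sum_aw_a\langle\theta_a,u\rangle_+^2\ge\omega$ for every unit $u$, the vector $U$ almost surely minimizes this expression, and $\mathbb E\langle\theta_a,U\rangle_+^2=\omega$ whenever $w_a>0$. The expression is $C^1$ in $u$, so the Lagrange condition gives
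$$\sum_aw_a\langle\theta_a,U\rangle_+\theta_a=\omega U.$$
Put $q_a=w_a\langle\theta_a,U\rangle_+/\sqrt\omega\ge0$. Then
$$\mathbb Eq_a^2=w_a^2,\qquad\Big|\sum_aq_a\theta_a\Big|=\sqrt\omega,\qquad q(B)\le\sqrt{w(B)}\ \text{ for every set }B,\tag{4}$$
where the last bound is Cauchy–Schwarz.

Let $\theta\to\lambda$. A supporting hyperplane at the origin shows that $\omega\to0$. Along a subsequence, the bounded vectors $q$ converge in law to some $Q\ge0$ with $\sum_aQ_a\lambda_a=0$. By uniqueness, $Q=Sp$ for a random scalar $S$. Hence $w\to\sqrt{\mathbb ES^2}\,p$. Both $w$ and $p$ sum to one, so every limit point of $w$ is $p$. ∎

**Lemma 5.** *Let $\theta\in F^\circ$ satisfy $|\theta_a|\le R$ for all $a$. Suppose $\langle\theta_a,e\rangle\ge\xi>0$ for all $a\notin B$, where $|e|=1$. Then $w^*(\theta)(B)\ge(1+2KR/\xi)^{-2}$.*

*Proof.* Taking $u=-e$ gives $\omega\le R^2w(B)$. By (4),
$$\xi\,q(B^c)\le\sqrt\omega+Rq(B)\le2R\sqrt{w(B)}.$$
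Thus $w_a=\sqrt{\mathbb Eq_a^2}\le(2R/\xi)\sqrt{w(B)}$ for $a\notin B$. Summing over all arms gives $1\le(1+2KR/\xi)\sqrt{w(B)}$. ∎

**Lemma 6** (fluid limits). *Run a single-draw rule on an infeasible instance. The following holds almost surely on the event $\liminf N_{\min}(t)/t>0$. Every sequence $t_k\to\infty$ has a subsequence along which $N(\lfloor st_k\rfloor)/t_k\to n(s)$ uniformly on $[0,1]$. The path $n$ is Lipschitz and nondecreasing, has positive entries for $s>0$, and satisfies $\sum_an_a(s)=s$. For almost every $s$,*
$$n'(s)\in H(s):=\operatorname{Conv}\bigcup\{f[\lambda]:\lambda\text{ critical at }n(s)\}.$$

*Proof.* Arzelà–Ascoli and the assumption on $N_{\min}$ give everything except the inclusion. The set $H(s)$ is compact because $\lambda\mapsto f[\lambda]$ has a closed graph.

Fix $s>0$, and consider times $t'_k$ with $t'_k/t_k\to s$. Since $\hat\mu\to\mu$, the posterior density at time $t'_k$ is proportional to $e^{-t_kD_k}$, where the quadratics $D_k$ converge coefficientwise to the positive definite quadratic $D(\cdot,n(s))$.

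Let $O$ be a neighborhood of the critical set, and write $Z=Z(\mu,n(s))$. For some $\varepsilon>0$ and all large $k$, we have $D_k\ge Z+2\varepsilon$ on $F\setminus O$. Since $F$ is the closure of $F^\circ$, we also have $D_k\le Z+\varepsilon$ on a fixed ball inside $F$. The integrals $\int e^{-D_k}$ are bounded, so $\Pi_{t'_k}(O\mid F)\to1$. Consequently $\operatorname{dist}(\psi(t'_k),H(s))\to0$.

This holds for every such sequence $t'_k$. So, for each $\varepsilon'>0$, there is $h>0$ such that, for large $k$, the vector $\psi(t)$ is within $\varepsilon'$ of $H(s)$ throughout $[st_k,(s+h)t_k]$. By (2) and convexity, $n'(s)$ is within $\varepsilon'$ of $H(s)$ whenever it exists. ∎

**Lemma 7.** *On an infeasible instance, Thompson-CHM has $\liminf N_{\min}(t)/t>0$ almost surely.*

*Proof.* Choose a unit vector $e$ and $\xi>0$ with $\langle\mu_a,e\rangle\ge3\xi$ for all $a$. The empirical means are almost surely bounded. We may therefore fix an integer $R$ and work on the event that their norms never exceed $R$. Constants below may depend on $\mu,K,d,R$.

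*The posterior mass of $F$.* Let $b$ be a least-pulled arm, and choose $d$ other arms. With $\Pi_t$-probability at least $1/2$, their draws have bounded norms and each is at distance at least $c/\sqrt t$ from the span of its predecessors. The parallelepiped $\{-\sum_js_j\theta_j:s\in[0,1]^d\}$ is then bounded and has volume at least $c't^{-d/2}$. If $\theta_b$ lies in it, then $\theta\in F$. Hence
$$\Pi_t(F)\ge e^{-C(N_{\min}(t)+\ln t)}.\tag{5}$$

*The size of the conditioned draw.* Membership in $F$ depends only on the directions $\theta_a/|\theta_a|$. Given these, $r=|\theta_a|$ has density proportional to $r^{d-1}e^{-N_a(r-x)^2/2}$ for some $|x|\le R$. Integration by parts gives $\mathbb Er^2=x\,\mathbb Er+d/N_a$, so $\mathbb Er^2\le R^2+2d$. Given $F$, all $|\theta_a|^2$ are thus at most $4K(R^2+2d)$ with probability at least $3/4$.

*The rarely pulled arms.* Put $B_t=\{a:N_a(t)\le C'(N_{\min}(t)+\ln t)\}$. For $C'$ large and $a\notin B_t$, (5) gives
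$$\Pi_t(|\theta_a-\hat\mu_a|>\xi)\le2^{d/2}e^{-N_a\xi^2/4}\le\Pi_t(F)/(4K).$$
For large $t$, these arms also satisfy $|\hat\mu_a-\mu_a|\le\xi$. So Lemma 5 applies with $B=B_t$, with conditional probability at least $1/2$. It follows that $\psi(t)(B_t)\ge c''>0$.

By the martingale strong law, for large $t$ at least $c''t/2$ rounds $s<t$ have $A_{s+1}\in B_s$. Each arm accounts for at most $C'(N_{\min}(t)+\ln t)$ of these rounds. The claim follows. ∎

Lemmas 2, 4, 6 and 7 together show that every fluid limit of Thompson-CHM on an infeasible instance satisfies
$$n'(s)\in\operatorname{Conv}\{p:p\text{ critical at }n(s)\}\quad\text{for almost every }s.\tag{6}$$

### A.2 Proofs of Lemmas 1 and 3

**Lemma 1.** For $\lambda\in\operatorname{Alt}(\mu)$, let $\Lambda_t(\lambda)$ be the log-likelihood ratio of $\mu$ against $\lambda$. Almost surely, $\Lambda_t(\lambda)=D(\lambda,N(t))+o(t)$. Changing measure on the event that the answer is correct for $\mu$ gives
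$$\mathbb P_\mu\big(\tau_\delta<\infty,\ \Lambda_{\tau_\delta}(\lambda)\le(1-\varepsilon)\ln(1/\delta)\big)\le\delta+\delta^\varepsilon.$$
By Dini's theorem, the minimum of $D(\lambda,\cdot)$ over a suitable finite set of alternatives is within $\varepsilon$ of $Z(\mu,\cdot)$ on $\Delta$.

Take any sequence $\delta_k\le e^{-k}$, and write $\tau_k=\tau_{\delta_k}$. Apply Borel–Cantelli to this finite set and let $\varepsilon\to0$. Almost surely, $\tau_k\to\infty$ and, along the indices with $\tau_k<\infty$,
$$\ln(1/\delta_k)\le Z(\mu,N(\tau_k))+o(\tau_k).$$
Thus $\liminf\tau_k/\ln(1/\delta_k)\ge\underline\rho T^*$. Every sequence $\delta\to0$ has such a subsequence, so Fatou's lemma proves the bound in expectation.

Now take $\delta_k=e^{-k}$. If $\tau_k\le Ck$ eventually, choosing $k=\lfloor t/C\rfloor$ gives $Z(\mu,N(t))\ge t/C-o(t)$. Hence $\overline\rho T^*\le C$. ∎

**Lemma 3.** A wrong answer at time $t$ requires $\frac12\sum_aN_a|\hat\mu_a-\mu_a|^2$ to reach the threshold. For a deterministic count vector, this quantity has the law of $|G|^2/2$ with $G\sim\mathcal N(0,I_{Kd})$. By Gaussian concentration, it reaches the threshold with probability at most $\delta/(2t^{K+1})$. At most $t^{K-1}$ count vectors have sum $t$, so a union bound proves correctness.

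The function $\sqrt{2Z(\cdot,n)}$ is the distance to $\partial F$ in the $n$-weighted Euclidean norm. Since $\sum_aN_a|\hat\mu_a-\mu_a|^2=o(t)$ almost surely, we get $Z(\hat\mu,N)=Z(\mu,N)+o(t)$. If $\overline\rho<\infty$, the rule has therefore stopped by time $\lceil(1+\varepsilon)\overline\rho T^*\ln(1/\delta)\rceil$ for all small $\delta$. ∎

### A.3 Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $K$. Put $\beta=\sqrt m/(1+\sqrt m)$. Let $p^j$ give weight $\beta$ to arm 0 and $1-\beta$ to arm $j$. Then
$$|Mp^j|\le\eta+\eta^2,\qquad|Mp|\ge\eta-\eta^2\quad\text{for all }p\in\Delta.$$
In particular, $\mu$ is infeasible.

*The characteristic time.* Take $w_0=1/2$ and $w_j=1/(2m)$. To evaluate this allocation, we first locate the critical vectors.

Let $p$ be critical at any positive $n$. Choose $p^j$ whose support contains an arm with smallest $n_a$. Then $\sigma_n(p^j)\ge(1-\beta)^2/n_{\min}$, while $\sigma_n(p)\le1/n_{\min}$. Minimality in (1) gives $|Mp|=O(\eta)$. The first coordinate of $Mp$ is $1-p_0/\beta+O(\eta^2)$, so
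$$p_0=\beta+O(\eta),\quad\text{uniformly in }n.\tag{7}$$
For $p$ critical at $w$, it follows that $\sigma_w(p)\le2p_0^2+2m(1-p_0)^2=4\beta^2+O(\eta)$. Hence
$$T^*\le(1+O(\eta))\,8\beta^2/\eta^2.$$

*The allocation of Thompson-CHM.* By (6) and (7), every limit point $n$ of $N(t)/t$ has $n_0=\beta+O(\eta)$. Some $j\ge1$ then has $n_j\le(1-\beta+O(\eta))/m$. For this $j$,
$$\sigma_n(p^j)\ge\beta+m(1-\beta)-O(\eta)=\sqrt m-O(\eta).$$
Thus $Z(\mu,n)\le(1+O(\eta))\eta^2/(2\sqrt m)$, and
$$\underline\rho\ge(1-O(\eta))\frac{\sqrt m}{4\beta^2}=(1-O(\eta))\kappa_K.$$
Lemma 1 gives the bound in expectation. ∎

### A.4 Proofs of Proposition 1 and Theorem 2

**Proposition 1.** Since $\kappa_K\ge1$, assume $\rho>1$. Discard the arms with $\psi_a=0$. Put $c_a=1/\psi_a-\rho/w_a$, let $B=\{a:c_a>0\}$, and let $B'$ contain the remaining arms. If $B'$ were empty, summing $w_a>\rho\psi_a$ would give $\rho<1$. So $|B|\le m=K-1$.

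The hypothesis says that $\sum_ac_aP_a^2\ge0$. Therefore
$$\Big(\sum_{B'}|c_a|P_a^2\Big)^{1/2}\le\sum_B\sqrt{c_a}\,P_a.$$
Take expectations, and apply Jensen's inequality on the left and Cauchy–Schwarz on the right:
$$\sum_{B'}|c_a|\psi_a^2\le\Big(\sum_B\sqrt{c_a}\,\psi_a\Big)^2\le m\sum_Bc_a\psi_a^2.$$
Put $x=\psi(B')$ and $y=\psi(B)$. Rearranging, and using Cauchy–Schwarz with $\sum_aw_a\le1$, gives
$$x+my\ge\rho\Big(\sum_{B'}\frac{\psi_a^2}{w_a}+m\sum_B\frac{\psi_a^2}{w_a}\Big)\ge\rho(x+\sqrt m\,y)^2.$$
We finish as in Kantorovich's inequality. Since $x+y=1$,
$$x+my=(x+\sqrt m\,y)^2+(\sqrt m-1)^2xy.$$
Also $(x+\sqrt m\,y)^2\ge4\sqrt m\,xy$. Hence $\rho\le1+(\sqrt m-1)^2/(4\sqrt m)=\kappa_K$. ∎

**Theorem 2, infeasible case.** Take a fluid limit and put $\zeta(s)=Z(\mu,n(s))$, a nondecreasing function. Fix $s\in(0,1)$ where $n$ and $\zeta$ are differentiable, and write $\psi=n'(s)$.

Let $\lambda$ be critical at $n(s)$, with dependency $p$. The function $D(\lambda,n(\cdot))-\zeta(\cdot)$ is nonnegative and vanishes at $s$. Thus $\zeta'(s)=D(\lambda,\psi)$.

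Let $w=w^*(\mu)$, whose entries are positive. If $\psi$ is positive on the support of $p$, then (1) and Cauchy–Schwarz give
$$\frac{2\sigma_w(p)}{T^*}\le|Mp|^2=\Big|\sum_ap_a(\mu_a-\lambda_a)\Big|^2\le2\zeta'(s)\,\sigma_\psi(p).\tag{8}$$
This inequality holds for any single-draw rule.

For Thompson-CHM, (6) gives $\psi=\mathbb EP$ for a random critical $P$ with finitely many values. By (8) and Proposition 1, $\zeta'(s)\ge1/(\kappa_KT^*)$ almost everywhere. So every fluid limit has $\zeta(1)\ge1/(\kappa_KT^*)$, which proves $\overline\rho\le\kappa_K$.

**Theorem 2, feasible case.** We first show that all arms are pulled infinitely often. Consider the event that the set of finitely pulled arms is a given $B\ne\emptyset$.

There is $\lambda\in F^\circ$ that agrees with $\mu$ off $B$ and whose optimal allocations all give $B$ positive weight. Indeed, if $\mu$ itself does not qualify, it has an optimal allocation $w$ supported off $B$. Choose $a$ with $w_a>0$ and replace one mean $\mu_b$, $b\in B$, by $2\mu_a$. In (1), weight $w_a/4$ on $b$ now does the work of weight $w_a$ on $a$. The new optimum thus exceeds the value of every allocation supported off $B$.

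By continuity and compactness, $w^*(\theta)(B)\ge c>0$ on a neighborhood $O\subset F^\circ$ of $\lambda$. The posteriors of arms in $B$ are eventually fixed nondegenerate Gaussians, and the others concentrate at their means. So $\liminf\Pi_t(O)>0$, and hence $\liminf\psi(t)(B)>0$. By (2), the event has probability zero.

Therefore $\Pi_t(\cdot\mid F)$ concentrates at $\mu$. By joint continuity in (1), $Z(\mu,w^*(\theta))\to1/T^*$ as $\theta\to\mu$. Concavity and (2) give $Z(\mu,N(t))/t\to1/T^*$. ∎

### A.5 Proof of Theorem 3

Fix $\varepsilon\in(0,1/10)$ and an integer $L\ge2d^2/(c\varepsilon)$, with $c$ from (R1). We will choose $\eta$ small, and then an integer $m$ large.

Let $v_1,\dots,v_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex centered at the origin. Split the arms into groups $G_1,\dots,G_d$, with sizes and heights
$$|G_j|=mL^{3j},\qquad h_j=\eta L^{2j}.$$
In the configuration $\lambda^0$, one arm $o_j\in G_j$ lies at $(v_j,0)$ and the rest of $G_j$ lies at $(v_j,h_j)$. This configuration is simple, and its set of locations $V$ does not depend on $m$. Let $r$ be given by (R2).

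Fix $\phi^0\in f[\lambda^0]$ and choose $i$ with $\phi^0(G_i)\le1/d$. Obtain $\mu$ from $\lambda^0$ by raising $o_i$ to $(v_i,h_i)$. This instance is infeasible: a dependency would give each group mass $1/d$, and then its last coordinate would be positive. Call the arms $o_j$, $j\ne i$, *base arms*. Call the other arms outside $G_i$ *decoys*.

**Step 1: critical configurations are balanced.** Let $p$ be critical at $n$. Compare it in (1) with a vector that is uniform on one arm from each group, including an arm with smallest $n_a$. As in A.3, this gives $|Mp|\le dh_d$.

For small $\eta$, independently of $m$ and $n$, every $p(G_j)$ therefore lies in $[1/(2d),3/(2d)]$. By Lemma 4, the support of $p$ contains exactly one arm from each group, and the critical configuration is simple and balanced.

**Step 2: the characteristic time.** Put $T_0=2|G_i|/h_i^2$. Lowering any arm of $G_i$ to $(v_i,0)$ gives a point of $F$. Hence
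$$Z(\mu,n)\le n(G_i)/T_0.\tag{9}$$
For a converse, let $y_a$ be the last coordinate of $\mu_a$, and take
$$n_a=\frac{2}{(1-9\varepsilon)h_i^2}\quad(a\in G_i),\qquad n_a=\frac2{y_a^2+\varepsilon h_i^2/d}\quad(a\notin G_i).$$
Let $p$ be critical at this $n$, and let $a$ be its arm in $G_i$. Step 1 gives $\sum_{b\ne a}p_b^2\le9dp_a^2$. Thus
$$2\sigma_n(p)\le\sum_bp_b^2y_b^2\le|Mp|^2.$$
So $Z(\mu,n)\ge1$, and $T^*\le\sum_an_a$.

The base arms and the groups with $j<i$ together contain at most $d|G_i|/L^3$ arms. They contribute at most $d^2T_0/(\varepsilon L^3)\le\varepsilon T_0$. The decoys in a group $j>i$ contribute at most $L^{i-j}T_0$. Consequently
$$T^*\le\Big(\frac1{1-9\varepsilon}+2\varepsilon\Big)T_0.\tag{10}$$

**Step 3: decoys matter only while their counts are small.** Let $n$ be positive with $\sum_an_a\le1$. By (9), $Z=Z(\mu,n)\le1/T_0$. Let $\lambda,p,z$ be as in Lemma 4, so that $z=2Z\,Mp/|Mp|^2$.

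Suppose a decoy $b\in G_j$ has $p_b>0$. Then $p_{o_j}=0$, and Lemma 4 gives
$$h_jz_d=\langle\mu_b-\mu_{o_j},z\rangle\le|z|^2/n_b.$$
Here $|z|^2/z_d=2Z/(Mp)_d$ and $(Mp)_d\ge(h_i+h_j)/(2d)$. It follows that
$$n_b\le\ell_b:=\frac{4d}{T_0h_j(h_i+h_j)}.$$
Our choice of sizes and heights gives
$$\sum_{\text{decoys }b}\ell_b\le2d\sum_{j\ne i}L^{-|i-j|}\le c\varepsilon.$$
For base arms, define $\ell_b=c\varepsilon/d$. Then $\sum_{b\notin G_i}\ell_b\le2c\varepsilon$.

**Step 4: otherwise the draw resembles $\lambda^0$.** Suppose that $n_b>\ell_b$ for every facet arm $b\notin G_i$. By Step 3, the facet consists of the base arms and one arm $a\in G_i$. Each base arm $b$ satisfies
$$|\lambda_b-\mu_b|\le\frac{|z|}{n_b}\le\frac{4d^2}{c\varepsilon T_0h_i}.$$
This tends to zero as $m\to\infty$, uniformly in $i$ and $n$.

The $d-1$ base means span the horizontal hyperplane, and $z$ is orthogonal to the corresponding $\lambda_b$. So the direction of $z$ tends to the vertical. Since $\lambda_a$ is the projection of $\mu_a$ onto $z^\perp$, it tends to $(v_i,0)$. All other arms are unmoved.

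For large $m$, the configuration $\lambda$ is therefore within $r$ of $\lambda^0$ with the labels $a$ and $o_i$ exchanged. Applying (R2) at $(v_i,0)$ and $(v_i,h_i)$ gives $\phi(G_i)\le1/d+2\varepsilon$ for all $\phi\in f[\lambda]$.

**Step 5: integration.** If the hypothesis of Step 4 fails, some facet arm $b\notin G_i$ has $n_b\le\ell_b$, and $\phi_b\ge c$ by (R1). In both cases,
$$\phi(G_i)\le\frac1d+2\varepsilon+\frac1c\sum_{b\notin G_i}\phi_b\,\mathbf 1\{n_b\le\ell_b\}.$$
This inequality is affine in $\phi$. By Lemma 6, it holds with $n=n(s)$ and $\phi=n'(s)$ almost everywhere along any fluid limit. Since $\int_0^1n_b'\mathbf 1\{n_b\le\ell_b\}\,ds\le\ell_b$, we obtain $n(1)(G_i)\le1/d+4\varepsilon$.

On the event $\liminf N_{\min}(t)/t>0$, (9) and (10) now give
$$\underline\rho\ge\Big[\Big(\frac1d+4\varepsilon\Big)\Big(\frac1{1-9\varepsilon}+2\varepsilon\Big)\Big]^{-1}.$$
This exceeds $\rho$ for small $\varepsilon$. On the complementary event, $\overline\rho=\infty$, because $Z(\mu,N)\le N_{\min}\max_a|\mu_a|^2/2$. ∎

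### A.6 Proof of Theorem 4

The map $g$ is continuous. Since $y\ge w$ and $\|y\|_1\le d$, it satisfies $g(w)\ge(1-\varepsilon)w/d$. If $w$ has at most $d$ nonzero entries, then $y=\hat w$, so $g(w)\ge(1-\varepsilon)\hat w/d$. Finally, $g_a\ge\varepsilon/K$, so all counts grow linearly.

*Feasible instances.* The draws concentrate at $\mu$. The last paragraph of A.4, combined with $g(w)\ge(1-\varepsilon)w/d$, gives the bound.

*Infeasible instances.* By Lemmas 2, 4 and 6, at almost every time of a fluid limit we have $\psi=n'(s)=\mathbb Eg(P)$ for a random critical $P$. Define a probability vector by
$$Q_a=\frac{P_a^2}{\psi_a\sigma_\psi(P)}.$$
Since $\sigma_\psi(P)\ge1$ and $\psi_a\ge\varepsilon/K$, we have $Q_a\le\hat P_a\le d\,g_a(P)/(1-\varepsilon)$. With $w=w^*(\mu)$, this gives
$$\mathbb E\sum_aQ_a\frac{w_a}{\psi_a}\le\frac d{1-\varepsilon}.$$
For some value of $P$, Jensen's inequality therefore yields
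$$\frac{\sigma_w(P)}{\sigma_\psi(P)}=\sum_aQ_a\frac{\psi_a}{w_a}\ge\frac{1-\varepsilon}d.$$
By (8), $\zeta'(s)\ge(1-\varepsilon)/(dT^*)$. Integrating proves the bound.

*Regularity.* At a simple configuration with dependency $p$, Lemma 2 shows that Thompson-CHM has limit $p$. The flattened rule has limit $(1-\varepsilon)\hat p/\|\hat p\|_1+(\varepsilon/K)\mathbf 1$. Both satisfy (R1) with $c=1/(4d^2)$, and both commute with relabeling.

For (R2), let $p$ and $p^1$ be the dependencies of $\lambda$ and $\lambda^1$. Then $|\sum_ap_a\lambda^1_a|\le r$. Pairing with the facet normal shows that $p$ has mass $O(r)$ off the facet of $\lambda^1$. Affine independence then gives $\|p-p^1\|_1=O(r)$. The constants depend only on $V$, since $V$ has finitely many subsets.

For small $r$, the two dependencies thus have the same $d$-element support, and their entries differ by factors $1+O(r)$. The same holds for $\hat p$ and $\hat p^1$, uniformly in $K$. This proves (R2) for both rules. ∎
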